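\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\ii}[1]{\operatorname{\mathsf{I}}\{#1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\vpi}{\varphi}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\muu}{{\boldsymbol{\mu}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem*{thA}{Theorem~A}
\newtheorem*{thB}{Theorem~B}
\newtheorem{theorem}{Theorem}[section]
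\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Gaussian shift ratios under dilation]{On the monotonicity of Gaussian shift ratios under dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\ga_n$ be the standard Gaussian measure and $A$ a symmetric convex body in $\R^n$. As $s$ runs from $0$ to $\infty$, the ratio $\ga_n(\vv+sA)/\ga_n(sA)$ passes from $e^{-\|\vv\|^2/2}$ to $1$. We ask whether it does so monotonically. It does if $n\le2$, and also if $n=3$ and $A$ is symmetric about the plane $\vv^\perp$. For every $n\ge4$ and $\vv\ne\0$, monotonicity fails for a polytope symmetric about $\vv^\perp$. If $n$ is unrestricted, the ratio can even approximate, on a compact interval, any continuous function with values between the two limits. Averaging over the direction of $\vv$ restores monotonicity for all $A$ and $n$; the case of infinitesimal shifts is the Gaussian (B)-theorem. Consequences for tests of a normal mean are given. The general three-dimensional case is left open.
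\end{abstract}

\maketitle

\section{Introduction}\label{intro}

By Anderson's theorem \cite{anderson}, a shift cannot increase the standard Gaussian measure $\ga_n$ of a symmetric convex set $A\subseteq\R^n$. Pinelis \cite[Corollary~2.4]{pinelis} made this quantitative. If $\uu$ is a unit vector, $t\ge0$, and $A$ has width $2a$ in the direction $\uu$, then
\begin{equation}\label{eq:pinelis}
e^{-t^2/2}\le\frac{\ga_n(t\uu+A)}{\ga_n(A)}\le r_t(a):=\frac{\Phi(t+a)-\Phi(t-a)}{\Phi(a)-\Phi(-a)}\le1 .
\end{equation}
His proof rests on the fact \cite[Lemma~3.1]{pinelis} that $r_t(a)$ is nondecreasing in $a$. In other words, the longer a symmetric interval is, the greater the fraction of its measure that survives a given shift.

Is the same true of the dilates of every symmetric convex body $A$? That is, must
\begin{equation*}
R_{A,\vv}(s):=\frac{\ga_n(\vv+sA)}{\ga_n(sA)}
\end{equation*}
be nondecreasing in $s>0$? For a standard Gaussian random vector $\ZZ$ we have
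\begin{equation}\label{eq:cosh}
R_{A,\vv}(s)=e^{-\|\vv\|^2/2}\E\big(\cosh\ip\vv\ZZ\,\big|\,\ZZ\in sA\big).
\end{equation}
Hence $R_{A,\vv}(0+)=e^{-\|\vv\|^2/2}$ and $R_{A,\vv}(\infty)=1$, as is well known (cf.\ \cite{li-shao}). So the question is whether dilation leads monotonically from one end of \eqref{eq:pinelis} to the other.

There is a good reason to expect this. By \eqref{eq:cosh} with $\vv\to\0$, a positive answer would make the covariance matrix of $\ZZ$, given $\ZZ\in sA$, nondecreasing in $s$. The trace of this matrix is indeed nondecreasing. In view of the identity
\begin{equation}\label{eq:dil}
s\,\frac d{ds}\ln\ga_n(sA)=n-\E\big(\|\ZZ\|^2\,\big|\,\ZZ\in sA\big),
\end{equation}
that is precisely the (B)-theorem of Cordero-Erausquelin, Fradelizi and Maurey \cite{cfm}, which says that $\ga_n(e^\tau A)$ is log concave in $\tau$.

We show that the answer is positive in the plane and negative in each dimension $n\ge4$. For bodies that are also symmetric about the hyperplane $\vv^\perp$ we find the exact threshold: the answer is positive if and only if $n\le3$. We do not know the answer for general bodies in $\R^3$. In high dimensions the failure is as bad as \eqref{eq:pinelis} permits. Nevertheless, the answer is positive for all $A$ and $n$ if the shift is random and spherically symmetric.

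The question does not seem to have been considered for general bodies. For Euclidean balls it is settled by the classical monotone likelihood ratio property of the noncentral $\chi^2$ distributions. In general, it asks whether $\|\ZZ-\vv\|_A$ dominates $\|\ZZ\|_A$ in the reversed hazard rate order \cite[Section~1.B]{ss}, whereas Anderson's theorem gives the usual stochastic order. The (B)-theorem has been extended to other rotationally invariant measures \cite{cr} and given a sharp stability version \cite{putterman}; these results concern unshifted bodies.

We shall use two known theorems. The first, due to Pr\'ekopa \cite{prekopa}, will be applied to sections orthogonal to the shift, as was done in \cite{pinelis}.

\begin{thA}
Integrating a log-concave function with respect to some of its variables yields a log-concave function of the remaining ones.
\end{thA}

The second is due to Cordero-Erausquelin and Rotem \cite{cr}. It is needed only for spherically symmetric shifts, and it does most of the work there.

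\begin{thB}
Let $W\colon[0,\infty)\to\R$ be nondecreasing and such that $W(e^\tau)$ is convex in $\tau$. Then $\int_{e^\tau A}e^{-W(\|\x\|)}\,d\x$ is log concave in $\tau\in\R$, for every symmetric convex body $A\subset\R^n$.
\end{thB}

The following notation is used throughout:
\begin{itemize}
\item $A$ is a symmetric convex body in $\R^n$, that is, a compact convex set with nonempty interior such that $A=-A$, and $\|\cdot\|_A$ is the norm with unit ball $A$;
\item $\|\cdot\|$ is the Euclidean norm, $B$ is its unit ball, and $|K|$ is the volume of a set $K$;
\item $\uu$ is a unit vector, and $\e_1$ is the first coordinate vector;
\item $\Phi$ and $\vpi$ are the standard normal distribution function and density, and $\Psi(a):=\max(0,2\Phi(a)-1)$;
\item for a random vector $\V$, always taken independent of $\ZZ$,
\begin{equation*}
R_{A,\V}(s):=\frac{\E\ga_n(\V+sA)}{\ga_n(sA)}=\frac{\P(\ZZ+\V\in sA)}{\P(\ZZ\in sA)}.
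\end{equation*}
\end{itemize}

\section{Statements of results}\label{results}

\subsection{Monotonicity for a fixed shift}

\begin{theorem}\label{th:low}
Suppose that either
\begin{enumerate}[(i)]
\item $n\le2$, or
\item $n=3$ and $A$ is invariant under the reflection in the plane $\uu^\perp$.
\end{enumerate}
Then for $0\le t_1<t_2$ the ratio $\ga_n(t_2\uu+sA)/\ga_n(t_1\uu+sA)$ is nondecreasing in $s>0$. In particular, $R_{A,t\uu}$ is nondecreasing for each $t\ge0$.
\end{theorem}

All proofs are deferred to Section~\ref{proofs}.

According to \cite[Corollary~2.14]{pinelis}, the $\uu$-coordinate of the Gaussian center of mass of $t\uu+A$ is at most $t$. In low dimensions this bound is the endpoint of a monotone family.

\begin{corollary}\label{cor:mass}
Under the conditions of Theorem~\ref{th:low}, for each $t\ge0$ the function
\begin{equation*}
s\mapsto\ip\uu{\E(\ZZ\,|\,\ZZ\in t\uu+sA)}
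\end{equation*}
is nonincreasing, with limits $t$ at $0$ and $0$ at $\infty$. For $n=2$, the covariance matrix of $\ZZ$ given $\ZZ\in sA$ is nondecreasing in $s$ in the positive semidefinite order.
\end{corollary}

Monotonicity also persists when two bodies are combined by means of an absolute norm, that is, a norm $N$ on $\R^2$ with $N(a,b)=N(|a|,|b|)$.

\begin{proposition}\label{prop:sum}
Let $A_1\subset\R^{n_1}$ and $A_2\subset\R^{n_2}$ be symmetric convex bodies, let $N$ be an absolute norm, and let
\begin{equation*}
A:=\{(\x,\y)\colon N(\|\x\|_{A_1},\|\y\|_{A_2})\le1\}.
\end{equation*}
If $R_{A_1,\vv_1}$ and $R_{A_2,\vv_2}$ are nondecreasing, then so is $R_{A,(\vv_1,\vv_2)}$. In particular, $R_{A,\vv}$ is nondecreasing for every $\vv$ when $A$ is an ellipsoid or an $\ell_p$-ball, $1\le p\le\infty$, in any dimension.
\end{proposition}

For $\ell_p$-sums this is close to the known stability of the reversed hazard rate order under convolution; see \cite[Section~1.B]{ss}.

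\subsection{Failure of monotonicity}

\begin{theorem}\label{th:counter}
Let $3\le k\le n-1$, and let $\V$ be a random vector with values in a linear subspace of codimension $k$ and with $0<\E\|\V\|<\infty$. Let
\begin{equation*}
0<q_1<q_2\le\frac{k-2}{k-1}.
\end{equation*}
Then there are a symmetric convex body $A$ and numbers $0<s_1<s_2$ such that
\begin{equation*}
\ga_n(s_1A)=q_1,\qquad\ga_n(s_2A)=q_2,\qquad R_{A,\V}(s_1)>R_{A,\V}(s_2).
\end{equation*}
If $n\ge4$, $k=n-1$, and $\V=\vv\ne\0$ is nonrandom, then $A$ can be taken to be a polytope invariant under the reflection in $\vv^\perp$.
\end{theorem}

Thus the dimension in Theorem~\ref{th:low}(ii) cannot be raised. For $n=4$ and $\vv=t\e_1$ the polytope is
\begin{equation*}
\big\{\x\in\R^4\colon|x_4|+\ep\max(|x_2|,|x_3|,1+\eta|x_1|)\le1\big\},
\end{equation*}
with suitable small $\eta>0$ and $\ep>0$. The decrease of the ratio in this example is slight. In high dimensions, however, the ratio can oscillate between values arbitrarily close to its two extreme bounds, as many times as one wishes.

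\begin{theorem}\label{th:univ}
Let $t>0$ and $\ep>0$, let $J\subset(0,\infty)$ be a compact interval, and let $\psi\colon J\to[e^{-t^2/2},1]$ be continuous. Then there are $n$ and a convex body $A\subset\R^n$, symmetric about all the coordinate hyperplanes, such that
\begin{equation*}
|R_{A,t\e_1}(s)-\psi(s)|<\ep\quad\text{for all }s\in J.
\end{equation*}
\end{theorem}

\begin{remark}
The bounds in \cite{pinelis} hold for even unimodal functions $w$ as well as for sets. For such functions the ratio $\E w((\ZZ-\vv)/s)/\E w(\ZZ/s)$ need not be monotone even when $n=1$. If $w(x)=1+\ii{|x|\le1}$ and $\vv\ne\0$, it is less than $1$ and tends to $1$ both as $s\to0$ and as $s\to\infty$.
\end{remark}

\subsection{Spherically symmetric shifts}

\begin{theorem}\label{th:sph}
For every $n$ and every symmetric convex body $A\subset\R^n$, the conditional distribution of $\|\ZZ\|$ given $\ZZ\in sA$ is stochastically nondecreasing in $s$. Consequently, $R_{A,\V}$ is nondecreasing for every spherically symmetric random vector $\V$.
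\end{theorem}

If $\V$ is uniform on the sphere of radius $t$ and $t\to0$, then \eqref{eq:cosh} and \eqref{eq:dil} give
\begin{equation*}
R_{A,\V}(s)=1-\frac{t^2}{2n}\,s\,\frac d{ds}\ln\ga_n(sA)+o(t^2).
\end{equation*}
So Theorem~\ref{th:sph} contains the (B)-theorem as a limit case, while for $n=1$ it gives the monotonicity of $r_t$. By Theorem~\ref{th:counter}, it would not suffice to average over the directions in a subspace of codimension $3$.

\subsection{Hypothesis testing}

Suppose we observe $\Y=\muu+\ZZ$ and wish to test $H_0\colon\muu=\0$. For $\al\in(0,1)$ define $s_\al$ by $\ga_n(s_\al A)=1-\al$, and let $\de_\al$ be the test that rejects $H_0$ when $\|\Y\|_A>s_\al$.

For $0<\al'<\al$ there is a cruder way to attain size $\al$. Apply $\de_{\al'}$ and, if it accepts, reject anyway with probability $(\al-\al')/(1-\al')$, independently of the data. Call this test $\de_{\al',\al}$. Its type~II error probability is $(1-\al)R_{A,\muu}(s_{\al'})$, whereas that of $\de_\al$ is $(1-\al)R_{A,\muu}(s_\al)$. Since $s_{\al'}>s_\al$, the results above have the following consequence.

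\begin{corollary}\label{cor:H}
Let $0<\al'<\al<1$.
\begin{enumerate}[(i)]
\item If $n\le2$, or if $A$ is an ellipsoid or an $\ell_p$-ball, then $\de_\al$ is at least as powerful as $\de_{\al',\al}$ at every $\muu$.
\item For all $n$ and $A$, the average power of $\de_\al$ under any spherically symmetric prior is at least that of $\de_{\al',\al}$.
\item If $n\ge2+1/\al'$, then for each $\muu\ne\0$ there is a symmetric polytope $A$ for which $\de_{\al',\al}$ is strictly more powerful than $\de_\al$ at $\muu$.
\end{enumerate}
\end{corollary}

Part (iii) is Theorem~\ref{th:counter} with $k=n-1$, $q_1=1-\al$ and $q_2=1-\al'$.

\section{Proofs}\label{proofs}

We begin with Theorem~\ref{th:low} and Corollary~\ref{cor:mass}. Next come Proposition~\ref{prop:sum} and Theorem~\ref{th:sph}, which share a lemma. The two constructions are given last.

\medskip

The planar case of Theorem~\ref{th:low} depends on an inequality for the Gaussian measure of an interval $[-z_2,z_1]$. For $z=(z_1,z_2)$ with $z_1+z_2>0$ put
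\begin{equation*}
\Lambda(z):=\ln\big(\Phi(z_1)-\Phi(-z_2)\big),\qquad
p_i:=\frac{\partial\Lambda}{\partial z_i}=\vpi(z_i)e^{-\Lambda(z)}>0 .
\end{equation*}
The matrix $H:=-\nabla^2\Lambda(z)$ has entries $H_{ij}=p_ip_j+\ii{i=j}\,p_iz_i$. It is positive semidefinite by Theorem~A.

\begin{lemma}\label{lem:H}
Let $l:=(z_1+z_2)/2>0$. If $w=(w_1,w_2)$ satisfies $w_1\ge l$ and $w_2\ge l$, then $\ip{H(w-z)}w\ge0$.
\end{lemma}

\begin{proof}
Put $\ell:=(l,l)$ and $d:=w-\ell$, so that $d$ has nonnegative coordinates. Then
\begin{equation}\label{eq:three}
\ip{H(w-z)}w=\ip{Hd}d+\ip{H(2\ell-z)}d+\ip{H(\ell-z)}\ell .
\end{equation}
The first term on the right is nonnegative.

For the second term, note that $2\ell-z=(z_2,z_1)$, whence
\begin{equation*}
H(2\ell-z)=\Gamma\cdot(p_1,p_2),\qquad\Gamma:=p_1z_2+p_2z_1+z_1z_2 .
\end{equation*}
Clearly $\Gamma\ge0$ if $z_1,z_2\ge0$. Otherwise we may assume by symmetry that $z_2<0<z_1$. The number $p_2-p_1$ is the mean of the standard normal distribution conditioned on $[-z_2,z_1]$, and so $p_2-p_1\ge-z_2$. Therefore
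\begin{equation*}
\Gamma=p_1z_2+z_1(p_2+z_2)\ge p_1(z_1+z_2)>0 .
\end{equation*}

For the third term, write $z=(l+m,l-m)$ and keep $l$ fixed. This term then equals $lm\,\frac\partial{\partial m}(p_1+p_2)$. Also,
\begin{equation*}
\frac1{p_1+p_2}=\frac{\int_{-l}^l\vpi(m+y)\,dy}{\vpi(m+l)+\vpi(m-l)}
=\int_0^l\frac{\cosh my}{\cosh ml}\,e^{(l^2-y^2)/2}\,dy .
\end{equation*}
The integrand is even in $m$. It is nonincreasing in $m\ge0$, because $y\tanh my\le l\tanh ml$. So the third term in \eqref{eq:three} is nonnegative too.
\end{proof}

The three-dimensional case depends on the following property of planar sets.

\begin{lemma}\label{lem:nested}
Let $K'\subseteq K$ be symmetric convex bodies in $\R^2$. Then
\begin{equation*}
\frac1s\ln\frac{\ga_2(sK)}{\ga_2(sK')}
\end{equation*}
is nonincreasing in $s>0$.
\end{lemma}

\begin{proof}
Let $D(s):=\ln\big(\ga_2(sK)/\ga_2(sK')\big)$. We need $sD'(s)\le D(s)$, and by rescaling the two bodies we may take $s=1$. Put $M(K):=\E(\|\ZZ\|^2\,|\,\ZZ\in K)$. By \eqref{eq:dil},
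\begin{equation}\label{eq:D'}
D'(1)=M(K')-M(K)=\frac1{\ga_2(K)}\int_{K\setminus K'}\big(M(K')-\|\y\|^2\big)\,\ga_2(d\y).
\end{equation}

Let $r$ be the radius of the largest centered disc contained in $K'$. After a rotation, $K'$ lies in the strip $|y_1|\le r$. By Theorem~A, the conditional density of $Z_2$ given $\ZZ\in K'$ is $\vpi$ times an even log-concave function. That function is nonincreasing on $[0,\infty)$, so Chebyshev's association inequality gives $\E(Z_2^2\,|\,\ZZ\in K')\le1$. Thus
\begin{equation*}
M(K')\le r^2+1\le\|\y\|^2+1\quad\text{for all }\y\notin K'.
\end{equation*}
Now \eqref{eq:D'} yields $D'(1)\le1-\ga_2(K')/\ga_2(K)\le D(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
Take $\uu=\e_1$, and let $[-L,L]$ be the projection of $A$ onto the first axis. Put
\begin{equation*}
K_x:=\{\y\in\R^{n-1}\colon(x,\y)\in A\},\qquad h_s(x):=\ga_{n-1}(sK_{x/s});
\end{equation*}
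for $n=1$ this means $h_s(x)=\ii{|x|\le sL}$. The function $h_s$ is even, positive for $|x|<sL$, and zero for $|x|>sL$. Moreover,
\begin{equation*}
\ga_n(t\uu+sA)=2e^{-t^2/2}I(s,t),\qquad I(s,t):=\int_0^\infty h_s(x)\cosh(tx)\,\vpi(x)\,dx .
\end{equation*}
It is enough to show that, for $0<s_1<s_2$,
\begin{equation}\label{eq:mlr}
h_{s_1}/h_{s_2}\text{ is nonincreasing on }(0,s_1L).
\end{equation}
Indeed, this quotient vanishes on $(s_1L,s_2L)$, and $\cosh(t_2x)/\cosh(t_1x)$ is increasing in $x>0$. Apply Chebyshev's association inequality to these two functions, with the weight $h_{s_2}(x)\cosh(t_1x)\vpi(x)$ on $(0,s_2L)$. We get
\begin{equation*}
I(s_1,t_2)\,I(s_2,t_1)\le I(s_1,t_1)\,I(s_2,t_2),
\end{equation*}
which is the assertion. For $n=1$, \eqref{eq:mlr} is trivial.

\emph{The case $n=2$.} The assertion of the theorem is preserved under Hausdorff limits, so we may assume that $A$ has a smooth boundary with positive curvature. Then $K_x=[-f(-x),f(x)]$, where $f$ is smooth and concave on $(-L,L)$. With $z(x):=(f(x),f(-x))$ we have
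\begin{equation*}
\ln h_s(x)=\Lambda\big(sz(x/s)\big).
\end{equation*}
For \eqref{eq:mlr} it suffices to check that $\partial_x\partial_s\ln h_s(x)\ge0$ when $0<x<sL$. Replacing $A$ by $sA$, we may do so at $s=1$. There $\partial_s\ln h_s(x)=\ip{\nabla\Lambda(z)}w$, where $w:=z-xz'$. Since $xz'=z-w$ and $w'=-xz''$, it follows that
\begin{equation*}
x\,\partial_x\partial_s\ln h_s(x)\big|_{s=1}=\ip{H(w-z)}w-x^2(p_1z_1''+p_2z_2'')\ge\ip{H(w-z)}w .
\end{equation*}
Using the concavity of $f$ twice, we obtain
\begin{equation*}
w_i=z_i(x)-xz_i'(x)\ge f(0)\ge\tfrac12\big(z_1(x)+z_2(x)\big),\qquad i=1,2.
\end{equation*}
So Lemma~\ref{lem:H} applies and gives \eqref{eq:mlr}.

\emph{The case $n=3$.} The two symmetries of $A$ give $K_x=K_{-x}=-K_x$. By convexity, then, $K_{x'}\subseteq K_x$ for $0\le x\le x'<L$. Put
\begin{equation*}
F_s(x):=-\frac1s\ln\ga_2(sK_x),\qquad0\le x<L .
\end{equation*}
By Theorem~A the function $F_s$ is convex, so its right derivative $F_s'(x)$ is nondecreasing in $x$. By Lemma~\ref{lem:nested}, $F_s(x')-F_s(x)$ is nonincreasing in $s$ when $x<x'$, and hence so is $F_s'(x)$. Therefore the right derivative
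\begin{equation*}
-\partial_x\ln h_s(x)=F_s'(x/s)
\end{equation*}
is nonincreasing in $s>x/L$. This proves \eqref{eq:mlr}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mass}]
The function in question equals $-\partial_t\ln\ga_n(t\uu+sA)$, as one sees by differentiating $\int_{sA}\vpi_n(\x+t\uu)\,d\x$, where $\vpi_n$ is the density of $\ga_n$; cf.\ \cite[Corollary~2.13]{pinelis}. Its monotonicity follows from Theorem~\ref{th:low} on letting $t_2\downarrow t_1=t$. The limits are as stated because $t\uu+sA$ shrinks to the point $t\uu$ as $s\to0$ and exhausts $\R^n$ as $s\to\infty$. For the last claim, let $\vv=t\uu$ and $t\to0$ in \eqref{eq:cosh}. This shows that $\E(\ip\uu\ZZ^2\,|\,\ZZ\in sA)$ is nondecreasing in $s$ for every $\uu$.
\end{proof}

The next lemma is a known property of the reversed hazard rate order, going back to Cap\'era\`a \cite{caperaa}; see also \cite[Section~1.B]{ss}. We include the short proof.

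\begin{lemma}\label{lem:rh}
Let $\mu_1,\mu_2$ be finite nonatomic measures on $(0,\infty)$. Suppose that $F_i(r):=\mu_i((0,r])>0$ for all $r>0$ and that $F_2/F_1$ is nondecreasing. Let $g\not\equiv0$ be a bounded, right-continuous, nonincreasing function on $(0,\infty)$ with $g(\infty)=0$. Then the probability measure proportional to $g\,d\mu_2$ stochastically dominates the one proportional to $g\,d\mu_1$.
\end{lemma}

\begin{proof}
Write $g(a)=\nu((a,\infty))$ with a finite measure $\nu$. Fix $r>0$ and put
\begin{equation*}
I_i:=\int_{(0,r]}\frac{F_i(\rho)}{F_i(r)}\,\nu(d\rho),\qquad
J_i:=\int_{(r,\infty)}\frac{F_i(\rho)}{F_i(r)}\,\nu(d\rho).
\end{equation*}
Then $I_2\le I_1$ and $J_2\ge J_1\ge g(r)$. So, by Fubini's theorem,
\begin{equation*}
\frac{\int_{(0,r]}g\,d\mu_2}{\int g\,d\mu_2}=\frac{I_2+g(r)}{I_2+J_2}
\le\frac{I_2+g(r)}{I_2+J_1}\le\frac{I_1+g(r)}{I_1+J_1}
=\frac{\int_{(0,r]}g\,d\mu_1}{\int g\,d\mu_1}.\qedhere
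\end{equation*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
The part of the unit ball of $N$ in the positive quadrant has the form $\{0\le a\le L,\ 0\le b\le f(a)\}$, where $f$ is concave, nonincreasing, and positive on $[0,L)$. The function $G(r):=\ga_{n_2}(\vv_2+rA_2)$ is smooth and increasing on $(0,\infty)$, and it is log concave by Theorem~A. Put $g_s(a):=G(sf(a/s))$ for $a<sL$ and $g_s(a):=0$ otherwise. Then
\begin{equation*}
\ga_n\big((\vv_1,\vv_2)+sA\big)=\E g_s(\|\X-\vv_1\|_{A_1}),
\end{equation*}
where $\X$ is standard Gaussian in $\R^{n_1}$. In terms of right derivatives,
\begin{equation*}
-\partial_a\ln g_s(a)=(\ln G)'\big(sf(a/s)\big)\cdot|f'(a/s)|,\qquad0<a<sL .
\end{equation*}
Both factors are nonnegative and nonincreasing in $s$. Hence, for $s_1<s_2$, the function $g_{s_1}/g_{s_2}$ is nonincreasing on $(0,s_2L)$.

Apply Lemma~\ref{lem:rh} with $g=g_{s_2}$, taking for $\mu_1$ and $\mu_2$ the distributions of $\|\X\|_{A_1}$ and $\|\X-\vv_1\|_{A_1}$, so that $F_2/F_1=R_{A_1,\vv_1}$. We get
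\begin{equation*}
\frac{\int g_{s_1}\,d\mu_2}{\int g_{s_2}\,d\mu_2}\le\frac{\int g_{s_1}\,d\mu_1}{\int g_{s_2}\,d\mu_1}.
\end{equation*}
Thus $\ga_n((\vv_1,\vv_2)+sA)/\ga_n((\0,\vv_2)+sA)$ is nondecreasing in $s$. Interchanging the two blocks shows that $\ga_n((\0,\vv_2)+sA)/\ga_n(sA)$ is nondecreasing as well. The product of these two ratios is $R_{A,(\vv_1,\vv_2)}(s)$.

The last claim of the proposition follows by induction from the case $n=1$, after rotating an ellipsoid to its principal axes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sph}]
Use Theorem~B with $W(r)=r^p$ and let $p\to\infty$. This shows that $\lambda(\tau):=\ln|e^\tau A\cap B|$ is concave. Fix $s_1<s_2$, and let $\mu_i$ be the image of the Lebesgue measure on $s_iA$ under the map $\x\mapsto\|\x\|$. Then $F_i(r)=|s_iA\cap rB|$, and
\begin{equation*}
\ln\frac{F_2(r)}{F_1(r)}=\lambda(\ln s_2-\ln r)-\lambda(\ln s_1-\ln r)
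\end{equation*}
is nondecreasing in $r$. Lemma~\ref{lem:rh} with $g(r)=e^{-r^2/2}$ now gives the first claim.

If $\V=(V_1,\dots,V_n)$ is spherically symmetric, then by \eqref{eq:cosh}
\begin{equation*}
R_{A,\V}(s)=\E\big(Q(\|\ZZ\|)\,\big|\,\ZZ\in sA\big),\qquad
Q(r):=\E e^{-\|\V\|^2/2}\cosh(rV_1).
\end{equation*}
Since $Q$ is finite and nondecreasing on $[0,\infty)$, the second claim follows from the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:counter}]
After a rotation, write the points of $\R^n$ as $(\x,\y,z)\in\R^{n-k}\times\R^{k-1}\times\R$, with $\V$ taking values in the first factor. Let $\X$ and $\Y$ be the first two blocks of $\ZZ$. For $\ep,\eta\in(0,1)$ put
\begin{equation*}
A:=\big\{(\x,\y,z)\colon|z|+\ep\max(\|\y\|_\infty,\,1+\eta\|\x\|)\le1\big\}.
\end{equation*}
This is a symmetric convex body, invariant under $\x\mapsto-\x$. It is a polytope when $k=n-1$. Integrating over $z$, we get
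\begin{equation}\label{eq:T}
\begin{gathered}
\P(\ZZ+\V\in sA)=\E\Psi\big(s-\ep T_\V(s)\big),\\
T_\V(s):=\max\big(\|\Y\|_\infty,\ s+\eta\|\X+\V\|\big),
\end{gathered}
\end{equation}
and the same with $\0$ in place of $\V$.

Define $s_i$ and $\sigma_i$ by $\ga_n(s_iA)=q_i=\Psi(\sigma_i)$. Fix $\eta$ and let $\ep\downarrow0$. By \eqref{eq:T}, $\ga_n(sA)\to\Psi(s)$ for each $s>0$, and so $s_i\to\sigma_i$. The function $\Psi$ is Lipschitz on $\R$ and continuously differentiable on $(0,\infty)$, and $|T_\V-T_\0|\le\eta\|\V\|$. Hence, by dominated convergence,
\begin{equation}\label{eq:eps}
\frac{1-R_{A,\V}(s_i)}\ep\longrightarrow D_i(\eta):=\frac{\Psi'(\sigma_i)}{\Psi(\sigma_i)}\,\E\big(T_\V(\sigma_i)-T_\0(\sigma_i)\big).
\end{equation}

Next let $\eta\downarrow0$. Almost surely,
\begin{equation*}
\frac{T_\V(\sigma_i)-T_\0(\sigma_i)}\eta\longrightarrow\big(\|\X+\V\|-\|\X\|\big)\ii{\|\Y\|_\infty<\sigma_i}.
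\end{equation*}
Since $\P(\|\Y\|_\infty<\sigma)=\Psi(\sigma)^{k-1}$, dominated convergence gives
\begin{equation}\label{eq:eta}
\frac{D_i(\eta)}\eta\longrightarrow c\,\Psi'(\sigma_i)\Psi(\sigma_i)^{k-2},\qquad c:=\E\|\X+\V\|-\E\|\X\| .
\end{equation}
Here $c>0$. Indeed, $\X$ is symmetric, and $\|\x+\vv\|+\|\x-\vv\|\ge2\max(\|\x\|,\|\vv\|)$.

By the Mills ratio inequality, $\Psi'(\sigma)>\sigma(1-\Psi(\sigma))$ for $\sigma>0$. Therefore
\begin{equation*}
\frac d{d\sigma}\ln\big(\Psi'\Psi^{k-2}\big)=(k-2)\frac{\Psi'}\Psi-\sigma
>\sigma\,\frac{(k-2)-(k-1)\Psi}\Psi\ge0
\end{equation*}
for $0<\sigma\le\sigma_2$. So the limit in \eqref{eq:eta} is strictly smaller for $i=1$ than for $i=2$. Choose $\eta$ with $D_1(\eta)<D_2(\eta)$. Then \eqref{eq:eps} gives $R_{A,\V}(s_1)>R_{A,\V}(s_2)$ for all small enough $\ep$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
We first construct a log-concave function with the required behavior. It will involve a high-dimensional block of variables whose length is nearly determined by $s$, and this length will control the restriction imposed on the first coordinate.

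We may assume that $\psi$ is smooth and takes values in $(e^{-t^2/2},1)$. Then
\begin{equation*}
\psi(s)=\exp\Big(-\frac{\kappa(s)}{1+\kappa(s)}\,\frac{t^2}2\Big)
\end{equation*}
for a smooth function $\kappa\colon J\to(0,\infty)$. Choose a smooth function $a\colon[0,\infty)\to(0,\infty)$, constant near $0$ and near $\infty$, such that
\begin{equation*}
a\big((1+s^2)^{-1/2}\big)=s^2\kappa(s)\quad\text{for }s\in J.
\end{equation*}
For $L>0$ and a natural number $d$, define a function on $\R\times\R^d$ by
\begin{equation*}
U(x,\y):=\frac{\|\y\|^2}2+a\Big(\frac{\|\y\|}{\sqrt d}\Big)\frac{x^2}2\quad\text{if }|x|\le L,
\end{equation*}
and $U(x,\y):=\infty$ otherwise.

The functions $a'(r)$, $a'(r)/r$ and $a''(r)$ are bounded. So, for $|x|<L$, the Hessian of $U$ differs in operator norm by $O(L/\sqrt d+L^2/d)$ from the block-diagonal matrix with blocks $a(\|\y\|/\sqrt d)$ and $I_d$. Since $\inf a>0$, the function $U$ is convex once $d$ is large enough, depending on $L$.

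Let $(\xi,\Y)$ be standard Gaussian in $\R\times\R^d$. For $\tau\in\{0,t\}$ put
\begin{equation*}
U_{s,\tau}:=U\big((\xi+\tau)/s,\Y/s\big).
\end{equation*}
Absorbing the factor $e^{-\|\Y\|^2/(2s^2)}$ into the density of $\Y$ and rescaling, we find
\begin{multline*}
(1+s^{-2})^{d/2}\,\E e^{-U_{s,\tau}}\\
=\E\Big[\exp\Big(-a\Big(\frac{\|\Y\|}{\sqrt{d(1+s^2)}}\Big)\frac{(\xi+\tau)^2}{2s^2}\Big)\ii{|\xi+\tau|\le sL}\Big].
\end{multline*}
Let $d\to\infty$ and then $L\to\infty$. Since $\|\Y\|/\sqrt d\to1$ in probability and $a$ is Lipschitz, the right-hand side converges, uniformly in $s\in J$, to
\begin{equation*}
\E e^{-\kappa(s)(\xi+\tau)^2/2}=\frac1{\sqrt{1+\kappa(s)}}\exp\Big(-\frac{\kappa(s)}{1+\kappa(s)}\,\frac{\tau^2}2\Big).
\end{equation*}
We can therefore fix $L$ and $d$ so that $U$ is convex and
\begin{equation}\label{eq:fun}
\Big|\frac{\E e^{-U_{s,t}}}{\E e^{-U_{s,0}}}-\psi(s)\Big|<\frac\ep2\quad\text{for all }s\in J.
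\end{equation}

It remains to pass from $e^{-U}$ to a body, by the standard device of adding dimensions. For $\de>0$ and a natural number $m$, let $n:=1+d+m$ and
\begin{equation*}
A:=\Big\{(x,\y,\z)\in\R\times\R^d\times\R^m\colon\frac{\|\z\|_\infty}\de+\frac{U(x,\y)}m\le1\Big\}.
\end{equation*}
This is a convex body, symmetric about all the coordinate hyperplanes, and
\begin{equation*}
\ga_n(\tau\e_1+sA)=\E\Big[\Psi\big(s\de(1-U_{s,\tau}/m)_+\big)^m\Big].
\end{equation*}
Divide by $(s\de\Psi'(0))^m$, which does not depend on $\tau$. As $\de\downarrow0$, the quotient tends to $\E(1-U_{s,\tau}/m)_+^m$. As $m\to\infty$, this tends to $\E e^{-U_{s,\tau}}$. Both limits are uniform in $s\in J$, because the integrands converge uniformly in $s\in J$ and in the value $U_{s,\tau}\in[0,\infty]$. Finally, $\E e^{-U_{s,0}}$ is bounded away from $0$ on $J$. The theorem now follows from \eqref{eq:fun} on taking $m$ large and then $\de$ small.
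\end{proof}

\end{document}
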